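# How Much Hashing Does Sparse JL Need? Tight Bounds for Feature Vectors

Claude

*Autonomous unpublished manuscript*

## Abstract

A sparse Johnson–Lindenstrauss (JL) transform uses $s$ hash functions to send each feature to $s$ of $m$ output coordinates. Jagadeesan (NeurIPS '19) determined the largest $\ell_\infty$-to-$\ell_2$ ratio $v$ at which it preserves norms with error $\epsilon$ and failure probability $\delta$, and found that this ratio grows like $\sqrt s$. We determine how much better the same amount of hashing can be used.

Let $\epsilon,\delta$ be small, let $p=\ln(1/\delta)$, and let the number of features be unbounded. We prove that every linear map with this guarantee, dense or sparse, whose columns are determined by a $b$-bit hash value per feature needs
$$b=\Omega\big(\ln(p/\epsilon)+p\min\{1,v/\sqrt\epsilon\}\big).$$
We match this bound, with the dimension and sparsity of sparse JL, for every $v$ covered by the moment analysis of sparse JL. The construction is explicit for $v\le\sqrt\epsilon$.

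In a parameter range that includes maps of optimal dimension, $\Theta(\sqrt s)$ hash functions are therefore necessary and sufficient to match $s$ independent ones, while double hashing gains only a constant factor over a single hash function. When $\ln(p/\epsilon)/p\ll v/\sqrt\epsilon\ll1$ and sparse JL has error $o(\epsilon)$, we also find the exact leading constant in $b$.

## 1 Introduction

Feature hashing [WDL+09] reduces the dimension of a feature vector without storing a matrix. Whenever a feature appears, its column is recomputed from a hash of its name. Using several hash functions per feature improves accuracy, but has two costs: more hash values must be computed, and more output coordinates must be updated. In sparse JL a single parameter $s$ governs both. We separate the two costs and determine the first one.

### Sparse Random Projections on Feature Vectors

We seek a random $m\times n$ matrix $A$ such that
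$$\mathbb P\big[(1-\epsilon)\|x\|_2\le\|Ax\|_2\le(1+\epsilon)\|x\|_2\big]>1-\delta \tag{1}$$
for each $x$ in $S_v=\{x:\|x\|_\infty\le v\|x\|_2\}$. As in [Jag19], the guarantee must hold for every $n$.

Kane and Nelson [KN14] introduced sparse JL distributions, which have $s$ nonzero entries per column. They showed that $m=O(\epsilon^{-2}p)$ and $s=O(\epsilon^{-1}p)$ suffice for $v=1$. Freksen, Kamma and Larsen [FKL18] found the best $v$ for $s=1$, and Jagadeesan extended this to general $s$.

We use her result in its moment form. Let $T$ be the least even integer that is at least $\log_2(1/\delta)$. Write $\|X\|_T=(\mathbb E|X|^T)^{1/T}$ and $R(x)=\|Ax\|_2^2-\|x\|_2^2$. For block sparse JL (Section 1.1), let $\rho(v)$ be the supremum of $\|R(x)\|_T$ over all $n$ and all unit $x\in S_v$. Call $v$ **admissible** if $\rho(v)\le\epsilon/2$. By Markov's inequality, admissibility implies (1).

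**Theorem 1** ([Jag19]). *There are constants $c,C>0$ such that, for small enough $\epsilon,\delta$, for $s\le m/e$, and for $C\epsilon^{-2}p\le m\le\epsilon^{-2}e^{cp}$, every $v\le 1$ with*
$$v\le c\sqrt{\epsilon s}\,\min\left\{\frac{\ln(m\epsilon/p)}{p},\ \sqrt{\frac{\ln(m\epsilon^2/p)}{p}}\right\}$$
*is admissible.*

For large $s$ or $m$ she shows that larger values of $v$, up to $v=1$, are admissible. She also proves matching negative results for uniform sparse JL.

### Connection to Double Hashing

In Bloom filters and balanced allocations, two hash functions $g_0,g_1$ can replace many independent ones: the combinations $g_0+rg_1$ perform asymptotically as well [KM08, Mit14]. One may ask whether this also holds for sparse JL.

The first term in Theorem 1 suggests a different answer. Using $d$ hash functions side by side multiplies this term by $\sqrt d$. Concatenating them into one function with range $m^d$ multiplies it by about $d$, but the dimension becomes enormous. This raises two questions. Can the linear gain be obtained in dimension $m$? Can any construction gain more?

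### Generalizing to Arbitrary Schemes

A **$b$-bit scheme** is a fixed map $\Phi:\{0,1\}^b\to\mathbb R^m$. Its $i$th column is $\Phi(H(i))$, where $H$ is a fully random hash function. Our lower bound covers a larger class, namely all distributions over matrices with **at most $2^b$ distinct columns**. In particular, $H$ may come from any hash family and $\Phi$ may be random.

Block sparse JL uses $s\log_2(2m/s)$ bits per feature. With a random $\Phi$, one can also use $O(\log(1/(\epsilon\delta)))$ bits, by first applying CountSketch [CCF04] into $\mathrm{poly}(1/(\epsilon\delta))$ dimensions. The mixed tabulation implementation of Houen and Thorup [HT23] similarly derives a whole column from one fingerprint, and its guarantee needs that fingerprint to have at least $\log_2(\epsilon/\delta)$ bits.

Other work concerns different resources. Derandomizations such as [KMN11, KN14] reduce the total seed length, and the lower bounds of [NN13, HKL+24] concern sparsity.

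### Main Results

Throughout, $\epsilon$ and $\delta$ are below a small absolute constant. Our constructions use the conventions
$$m\text{ and }s\text{ are powers of two},\qquad 4s\le m\le 2\epsilon^{-2}/\delta,\qquad s\le(p/\epsilon)^2. \tag{2}$$
Larger $m$ or $s$ is never needed, since sparse JL reaches $v=1$ by these limits [KN14, Jag19].

**Theorem 2.** *Let $0<v\le1$ and $b^*=\ln(p/\epsilon)+p\min\{1,v/\sqrt\epsilon\}$.*

*(a) Suppose that for every $n$ some distribution over matrices with at most $2^b$ distinct columns satisfies (1) on $S_v$. Then $b=\Omega(b^*)$, whatever the number of rows and the sparsity.*

*(b) If (2) holds and $v$ is admissible, then an $O(b^*)$-bit scheme with $m$ rows and $s$ nonzero entries per column satisfies (1) on $S_v$ for every $n$. It is explicit if $v\le\sqrt\epsilon$.*

*(c) If (2) holds and $v\le\sqrt\epsilon$ is admissible, then block sparse JL still satisfies (1) on $S_v$ when each feature draws its $s$ signed buckets from any symmetric $d$-wise independent distribution with $d\ge Cb^*/\ln(m/s)$.*

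To count hash functions, let one hash function return $\log_2(2m)$ bits, enough for a bucket and a sign. **Polynomial hashing** treats $d$ such values as the coefficients of a polynomial and evaluates it at $s$ points. The case $d=2$ is double hashing, and $d\ge s$ gives block sparse JL. Let $v_d$ be the supremum of those $v$ for which it satisfies (1) on $S_v$ for every $n$.

**Theorem 3.** *For suitable constants $c,C>0$, suppose that (2) holds and*
$$m\ge\max\{C\epsilon^{-2}p,\ p^2\},\qquad \ln^2m\le p\ln\frac{m\epsilon^2}{p},\qquad s\le c\min\left\{\frac{p^2}{\ln^2m},\ \frac{p}{\epsilon\ln m}\right\}.$$
*Then for all $d\ge16$,*
$$v_d=\Theta\left(\min\{d,\sqrt s\}\cdot\frac{\sqrt\epsilon\,\ln m}{p}\right).$$
*The upper bound on $v_d$ holds for all $d\ge2$. Every scheme that achieves $v=\Omega(\sqrt{\epsilon s}\,\ln m/p)$ uses $\Omega(\sqrt s)$ hash functions.*

The conditions on $m$ hold, for example, at the optimal dimension $m=\Theta(\epsilon^{-2}p)$ when $\ln^2(1/\epsilon)\ll p\le\epsilon^{-2}$. In the range of Theorem 3, the square-root dependence on the number of hash functions can thus be improved to a linear one, and no further. The saving is in hash values: a scheme with $d\approx\sqrt s$ still updates $s$ coordinates per feature.

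When sparse JL has some accuracy to spare, our lower bound is asymptotically exact.

**Theorem 4.** *Consider a sequence of parameters satisfying (2), with $\rho(v)=o(\epsilon)$, $v=o(\sqrt\epsilon)$ and $\ln(p/\epsilon)=o(pv/\sqrt\epsilon)$. The least $b$ for which the hypothesis of Theorem 2(a) holds is*
$$(1+o(1))\,\frac{(1-\epsilon)\,v}{2\sqrt\epsilon}\,\log_2\frac1\delta .$$
*It is attained with $m$ rows, $s$ nonzero entries per column, and a random $\Phi$.*

### 1.1 Preliminaries

Let $q=m/s=2^w$ and $G=\mathbb F_2^w\times\mathbb F_2$. An element $(h,\sigma)\in G$ is a signed bucket. Split the rows into $s$ blocks of size $q$. For $z=((h_r,\sigma_r))_{r\le s}\in G^s$, let $a(z)$ be the unit vector with entry $(-1)^{\sigma_r}/\sqrt s$ in position $h_r$ of block $r$, for each $r$.

For a distribution $\mu$ on $G^s$, we write $R_\mu(x)$ for the error when the columns $a_i$ are independent copies of $a(z)$ with $z\sim\mu$. Thus
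$$R_\mu(x)=\sum_{i\ne j}x_ix_j\langle a_i,a_j\rangle .$$
The uniform distribution $U$ gives **block sparse JL**.

For $S\in G^s$, put $\chi_S(z)=(-1)^{S\cdot z}$ and $\hat\mu(S)=\mathbb E_\mu\chi_S$. We call $\mu$:

- **symmetric** if flipping all $s$ signs preserves it;
- **$d$-wise independent** if any $d$ or fewer of its $s$ coordinates are jointly uniform;
- **$\gamma$-biased** if $|\hat\mu(S)|\le\gamma$ for all $S\neq0$;
- **$\gamma$-good** if it is symmetric and is either $\gamma$-biased or $d$-wise independent with $q^{-d/2}\le\gamma$.

One extra random bit makes any $\mu$ symmetric without increasing any $|\hat\mu(S)|$.

For polynomial hashing, fix distinct $\alpha_1,\dots,\alpha_s\in\mathbb F_{2m}$ and an $\mathbb F_2$-linear surjection $\psi:\mathbb F_{2m}\to G$. Given independent fully random functions $g_0,\dots,g_{d-1}:[n]\to\mathbb F_{2m}$, feature $i$ uses $z_r=\psi(\sum_jg_j(i)\alpha_r^j)$. This distribution is $d$-wise independent. Shifting $g_0(i)$ shows that it is symmetric.

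We use two standard facts about independent symmetric columns.

- **Contraction.** Shrinking the coefficients in a sum of independent symmetric variables does not increase its $T$-norm.
- **Deletion.** Setting coordinates of $x$ to zero acts as a conditional expectation on $R_\mu(x)$ and on linear functions of $Ax$, so it does not increase their $T$-norms.

By deletion, $\|R_U(y)\|_T\le\rho(v)$ whenever $\|y\|_2\le1$ and $\|y\|_\infty\le v$, because $y$ can be padded to a unit vector in $S_v$. Note also that $p\le T\le2p$. The letters $c,C$ denote positive absolute constants.

### 1.2 Proof Techniques

The usual argument for limited independence shows that the first $T$ moments are unchanged. Within a column this requires $T$-wise independence, and our $d$ can be far smaller than $T$. The moments do change, and we must control by how much.

We show that every $\gamma$-good distribution is dominated, in all even moments, by one simple distribution. In it, a column is fully random except that, with probability about $\gamma$, it equals one fixed vector up to sign. The proof expands moments over multigraphs, as in [KN14], and estimates each term by Fourier analysis. The dominating distribution can then be analyzed with sparse JL as a black box.

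Its only new source of error is the event that about $\sqrt\epsilon/v$ features receive the same column. This kind of collision underlies the negative results for specific constructions in [KN14, FKL18, Jag19]. We use the parallelogram law to show that no choice of column vectors avoids it.

Section 2 states the lemmas, Section 3 derives the theorems, and the appendices prove the lemmas.

## 2 Bounding the Moments and Tails of $R(x)$

### 2.1 Comparing $R_\mu$ with $R_U$

Let $\nu_\gamma$ be the following distribution on $G^s$. With probability $1/(1+\gamma)$ it is uniform. Otherwise it is $0$ or the sign flip of $0$, with equal probability, so that the column is $\pm a(0)$.

**Lemma 5.** *If $\mu$ is $\gamma$-good, then $\|R_\mu(x)\|_T\le(1+\gamma)\|R_{\nu_\gamma}(x)\|_T$ for every $x$ and every even $T$.*

The next lemma controls the interaction between the fixed column and the others.

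**Lemma 6.** *For block sparse JL, every fixed unit vector $a$, and every $x$,*
$$\|\langle a,Ax\rangle\|_T\le\|x\|_\infty+\sqrt{2\|R_U(x)\|_T}.$$

Together they give our main moment bound.

**Lemma 7.** *Let $\mu$ be $\gamma$-good, let $\|x\|_2\le1$ and $\|x\|_\infty\le v$, and put $\rho=\|R_U(x)\|_T$. If $\zeta>0$ satisfies $\ln(1/\gamma)\ge2\ln(2T/\zeta)+2Tv/\zeta$, then*
$$\|R_\mu(x)\|_T\le(1+\gamma)\left(\rho+2\zeta\big(v+\sqrt{2\rho}\big)+\zeta^2\right).$$

For $v>\sqrt\epsilon$ we use a nonexplicit table instead.

**Lemma 8.** *If $v$ is admissible, then an $O(\ln(m/(\epsilon\delta)))$-bit scheme with columns of the form $a(z)$ satisfies (1) on $S_v$ for every $n$.*

### 2.2 A tail lower bound for arbitrary columns

Put $\tau=2\sqrt\epsilon/(1-\epsilon)$, so that $(1-\epsilon)^2(1+\tau^2)=(1+\epsilon)^2$.

**Lemma 9.** *Let $v\le\sqrt\epsilon$, $k=\lceil v^{-2}\rceil$, $n\ge k^2/\delta$ and $4\delta\le\eta\le1/2$. Let $t$ be the least even integer exceeding $\tau\sqrt{k/(1-\eta)}$. If a distribution over matrices with at most $2^b$ distinct columns satisfies (1) on $S_v$, then*
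$$b\ge\frac1t\log_2\frac1{2\delta}-\log_2\frac{4k}{\eta}.$$

## 3 Proof of Main Results from Moment and Tail Bounds

### Proof of Theorem 2

**Part (a).** We use the following theorem of Kane, Meka and Nelson [KMN11]. For small $\epsilon$, a fixed linear map $A:\mathbb R^n\to\mathbb R^N$ with $n>2N$, and a uniformly random unit vector $x$,
$$\mathbb P\big[|\|Ax\|_2^2-1|>3\epsilon\big]\ge\exp(-C(\epsilon^2N+1)).$$
Our matrices have rank at most $N=2^b$, so this applies to each of them. As $n\to\infty$, the random vector lies in $S_v$ with probability tending to $1$. Hence $2^b\ge c\epsilon^{-2}p$, and so $b\ge c\ln(p/\epsilon)$. This proves (a) for $v\le\sqrt\epsilon/p$.

For $\sqrt\epsilon/p<v\le\sqrt\epsilon$, apply Lemma 9 with $\eta=1/2$. Here $t=O(\sqrt\epsilon/v)$ and $\log_2(8k)=O(\ln(p/\epsilon))=O(b)$. Thus $b=\Omega(pv/\sqrt\epsilon)$ as well. For $v>\sqrt\epsilon$, use $S_{\sqrt\epsilon}\subseteq S_v$.

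**Parts (b) and (c).** Let $v\le\sqrt\epsilon$ be admissible, and let $\mu$ be $\gamma$-good with
$$\ln(1/\gamma)\ge2\ln(24T/\sqrt\epsilon)+24Tv/\sqrt\epsilon. \tag{3}$$
For unit $x\in S_v$, Lemma 7 with $\zeta=\sqrt\epsilon/12$ gives
$$\|R_\mu(x)\|_T\le(1+\gamma)\left(\tfrac12+\tfrac13+\tfrac1{144}\right)\epsilon\le0.9\epsilon .$$
The event in (1) holds whenever $|R_\mu(x)|\le1.9\epsilon$. By Markov's inequality it fails with probability less than $2^{-T}\le\delta$. The right side of (3) is $O(b^*)$, so taking $\gamma=q^{-d/2}$ proves (c).

Alon, Goldreich, Håstad and Peralta [AGHP92] explicitly generate $M$ bits with bias at most $\gamma$ from $2\log_2(M/\gamma)+O(1)$ uniform bits. We need $M=s\log_2(2q)$, which is polynomial in $p/\epsilon$ by (2). Taking equality in (3) and adding one bit for symmetry proves (b) for $v\le\sqrt\epsilon$.

For $v>\sqrt\epsilon$, Lemma 8 and (2) give $b=O(p+\ln(1/\epsilon))=O(b^*)$. ∎

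### Proof of Theorem 3

Since $s\ge1$, we have $\ln m\le\sqrt c\,p$. The hypotheses also give
$$q\ge m\epsilon/p\ge(m/p)^{1/2}\ge m^{1/4}.$$

**Lower bound on $v_d$.** Let $v=c'\min\{d,\sqrt s\}\sqrt\epsilon\,\ln m/p$ for a small constant $c'$. Then $v\le\sqrt\epsilon$. The minimum in Theorem 1 is at least $\ln m/(4p)$, so $v$ is admissible.

With $\gamma=q^{-d/2}$, the left side of (3) is at least $(d/8)\ln m$. Since $p^2/\epsilon\le m^{5/4}$ and $m$ is large, the right side is at most $(3/2+48c'd)\ln m$. So (3) holds for $d\ge16$.

**Upper bound on $v_d$.** Let $d\ge 2$, and let $x$ have its first $k$ coordinates equal to $k^{-1/2}$ and the rest zero. For $t\le k$, consider two events.

1. The first $t$ features all have $z_1=0$. Their other signed buckets remain uniform, by pairwise independence. Put $(\alpha,\kappa)=(1,s)$.
2. The first $t$ features all receive the zero polynomial. We use this event only if $d\le\sqrt s$. Put $(\alpha,\kappa)=(d,1)$.

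In either case the event has probability at least $(2m)^{-\alpha t}$, and the conditional mean of $R(x)$ is $t(t-1)/(\kappa k)$. Choose
$$t=\left\lfloor\frac{p}{2\alpha\ln 2m}\right\rfloor,\qquad k=\left\lfloor\frac{t(t-1)}{4\epsilon\kappa}\right\rfloor.$$
The bounds on $s$ ensure that $2\le t\le k$.

The conditional mean is now at least $4\epsilon$, and $R(x)\le k$ always. So $R(x)>3\epsilon$ with conditional probability at least $\epsilon/k$, and
$$\epsilon/k\ge\epsilon^2/p^2\ge m^{-3/2}>\sqrt\delta .$$
The event itself has probability at least $\sqrt\delta$, so (1) fails for $x$. Hence $v_d\le k^{-1/2}=O(\alpha\sqrt{\kappa\epsilon}\,\ln m/p)$, which gives both upper bounds.

The last assertion follows from Theorem 2(a) with $b=d\log_2(2m)$. ∎

### Proof of Theorem 4

The hypotheses imply that $p\to\infty$ and that eventually $v\ge\sqrt\epsilon/p$. Apply Lemma 9 with $\eta=1/p$. Then $t=(1+o(1))\tau/v$ and $\log_2(4k/\eta)=O(\ln(p/\epsilon))$. This gives the lower bound.

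For the construction, fix $\eta\in(0,1/3)$ and set
$$\log_2N=\left\lceil(1+3\eta)\frac v\tau\log_2\frac1\delta\right\rceil .$$
Every polynomial in $p/\epsilon$ is then $N^{o(1)}$. Draw a table of $N$ independent block sparse JL columns. Each feature picks a uniform table entry and a uniform sign, using $\log_2N+1$ bits.

Choose $\omega=o(1)$ with $\omega\ge\max\{1/p,\rho(v)/\epsilon\}$. Split a unit vector $x\in S_v$ as $x_H+x_L$, where $x_H$ contains the *heavy* coordinates, those of magnitude above $\sqrt\omega\,v$. We repeatedly use the fact that $|X|\le4\|X\|_T$ except with probability $\delta^2$.

**Terms involving $x_L$.** By Hoeffding's inequality and a union bound over the $2^M$ characters, where $M=s\log_2(2q)$, the table is $N^{-1/3}$-biased except with probability $2^{M+1}\exp(-N^{1/3}/2)=o(\delta)$. Fix such a table.

Suppose that $\|y\|_2\le1$ and $\|y\|_\infty\le\sqrt\omega\,v$. Lemma 7 applies to $y$ with $\zeta=72\sqrt{\omega\epsilon}$, because $2T\sqrt\omega\,v/\zeta\le\frac16\ln N$ and $2T/\zeta=N^{o(1)}$. It gives $\|R(y)\|_T=O(\omega\epsilon)$.

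Apply this to $x_L$ and to $y_\pm=\sqrt\omega\,x_H\pm x_L$. Since $R(y_+)-R(y_-)=4\sqrt\omega\langle Ax_H,Ax_L\rangle$, we obtain
$$\|R(x)-R(x_H)\|_T=O(\sqrt\omega\,\epsilon)=o(\epsilon).$$

**The term $R(x_H)$.** Now regard the table as random again. There are $k\le1/(\omega v^2)=N^{o(1)}$ heavy features. Call one a *repeat* if it picks the same table entry as an earlier heavy feature. Let $t=\lfloor(1-\eta)\tau/v\rfloor$. The probability of at least $t$ repeats is at most $(k^2/N)^t$, which is eventually at most $\delta^{1+\eta/2}=o(\delta)$.

Condition on choices of entries with fewer than $t$ repeats. Write $x_H=x_F+x_B$, where $B$ is the set of repeats, and expand
$$R(x_H)=R(x_F)+2\langle Ax_B,Ax_F\rangle+R(x_B).$$

- The columns indexed by $F$ are independent block sparse JL columns, so $\|R(x_F)\|_T\le\rho(v)=o(\epsilon)$.
- For $i\in B$ we have $a_i=\pm a_j$ for some $j\in F$. Separate the term $j$, condition on $a_j$, and apply Lemma 6 to the rest. This gives $\|\langle a_i,Ax_F\rangle\|_T\le2v+\sqrt{2\rho(v)}=o(\sqrt\epsilon)$. Since $\|x_B\|_1\le tv\le\tau$, the middle term has $T$-norm $o(\epsilon)$.
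- Always $-tv^2\le R(x_B)\le t^2v^2\le(1-\eta)^2\tau^2$, and $tv^2=o(\epsilon)$.

Combining these estimates, there is an $\epsilon'=o(\epsilon)$, independent of $x$ and $n$, such that with probability $1-o(\delta)$,
$$1-\epsilon'\le\|Ax\|_2^2\le1+(1-\eta)^2\tau^2+\epsilon'.$$
Multiply $A$ by $(1-\epsilon)/\sqrt{1-\epsilon'}$. By the definition of $\tau$, the resulting matrix eventually satisfies (1). Since $\eta$ was arbitrary, the theorem follows. ∎

## Appendix A: Proofs of the Moment Bounds

All column distributions here are symmetric, so we may assume that $x\ge0$.

### Proof of Lemma 5

A *label* is an element of $G^s$ that equals $(c,1)$ in one block, for some $c\in\mathbb F_2^w$, and is zero in all other blocks. For a uniformly random label $\ell$,
$$\langle a(z),a(z')\rangle=\mathbb E_\ell\,\chi_\ell(z)\chi_\ell(z').$$
Indeed, averaging over $c$ in block $r$ gives $(-1)^{\sigma_r+\sigma'_r}\mathbf 1\{h_r=h'_r\}$.

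Expand $R_\mu(x)^T$. Each term has a nonnegative coefficient and corresponds to a loopless multigraph with $T$ edges. Let $V$ be its set of non-isolated vertices. Give the edges independent uniform labels, and let $S_i$ be the sum of the labels at vertex $i$. By independence of the columns,
$$\mathbb E\prod_{\text{edges }ij}\langle a_i,a_j\rangle=\mathbb E\prod_{i\in V}\hat\mu(S_i).$$

The sign bits of $S_i$ sum to $\deg(i)$ modulo $2$. If some degree is odd, symmetry makes the term vanish under both $\mu$ and $\nu_\gamma$. So assume that all degrees are even. Then $|V|\le T$ and $(1+\gamma)\hat\nu_\gamma(S_i)=\mathbf 1\{S_i=0\}+\gamma$.

Put $g(S)=|\hat\mu(S)|\,\mathbf 1\{S\ne0\}$. For $B\subseteq V$, let $E_B$ be the event that $S_i=0$ for all $i\in V\setminus B$. We claim that
$$\mathbb E\Big[\mathbf 1_{E_B}\prod_{i\in B}g(S_i)\Big]\le\gamma^{|B|}\,\mathbb P[E_B]. \tag{4}$$
Summing (4) over $B$ gives
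$$\mathbb E\prod_{i\in V}|\hat\mu(S_i)|\le\mathbb E\prod_{i\in V}\big(\mathbf 1\{S_i=0\}+\gamma\big)\le(1+\gamma)^T\,\mathbb E\prod_{i\in V}\hat\nu_\gamma(S_i).$$
Summing over multigraphs then proves the lemma.

If $\mu$ is $\gamma$-biased, (4) is immediate. Suppose instead that $\mu$ is $d$-wise independent.

**Step 1: the conditional law of the $S_i$.** Condition on the block of every edge's label. For each block $r$, consider the components $K$ of the graph on $V$ formed by the edges in block $r$. Write block $r$ of $S_i$ as $(u_{i,r},e_{i,r})\in\mathbb F_2^w\times\mathbb F_2$.

The bits $e_{i,r}$ are now fixed, and they sum to zero over each $K$. The tuple $(u_{i,r})_{i\in K}$ is uniform among tuples with sum zero, because these tuples form the image of the incidence map of a connected graph. The tuples for different pairs $(r,K)$ are independent.

Condition also on $E_B$, which we may assume has positive probability. The tuples $(u_{i,r})_{i\in K\cap B}$ remain independent, and each is uniform subject to having sum zero. If $K\cap B=\{i\}$, then $u_{i,r}$ and $e_{i,r}$ both vanish.

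For $i\in B$, let $J_i$ be the set of blocks in which the component of $i$ contains another vertex of $B$. Then $S_i$ is supported on $J_i$. If some $|J_i|\le d$, then $g(S_i)=0$ by $d$-wise independence, and we are done. So assume that every $|J_i|>d$.

**Step 2: separating the vertices.** Let $(u_1,\dots,u_j)$, with $j\ge2$, be uniform among tuples with sum zero. For nonnegative functions $f_1,\dots,f_j$,
$$\mathbb E\prod_l f_l(u_l)\le\prod_l\big(\mathbb Ef_l(u_l)^2\big)^{1/2}.$$
To see this, condition on $u_3,\dots,u_j$, which are independent and uniform. Each of $u_1,u_2$ is still uniform, so Cauchy–Schwarz bounds the first two factors. Then use $\mathbb Ef_l\le(\mathbb Ef_l^2)^{1/2}$ for the others.

Apply this inequality to one pair $(r,K)$ with $|K\cap B|\ge2$ at a time, as in the proof of Finner's inequality [Fin92]. The factor of vertex $i$ depends on that tuple only through $u_{i,r}$, and is replaced by its root mean square in that variable. The product keeps the same form, so we can repeat. Under our conditioning, we obtain
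$$\mathbb E\prod_{i\in B}g(S_i)\le\prod_{i\in B}\big(\mathbb E\,g(S_i)^2\big)^{1/2}.$$

**Step 3: one vertex.** The variables $(u_{i,r})_{r\in J_i}$ are independent and uniform. Choose $D\subseteq J_i$ of size $d$, and fix the part $S'$ of $S_i$ outside $D$.

Under $\mu$, the vector $z_D$ is uniform, and $F(z_D)=\mathbb E_\mu[\chi_{S'}(z)\mid z_D]$ has magnitude at most $1$. Parseval's identity gives
$$\sum_{S_D\in G^D}\hat\mu(S_D,S')^2=\mathbb EF^2\le1.$$
The part of $S_i$ inside $D$ is uniform on $q^d$ values. Hence $\mathbb E\,g(S_i)^2\le q^{-d}\le\gamma^2$. Averaging over the blocks of the edges proves (4). ∎

### Proof of Lemma 6

Order the coordinates as $x_1\ge x_2\ge\cdots$, padding with zeros if needed, and put $\rho=\|R_U(x)\|_T$. Define
$$Y=\sum_jx_{2j}a_{2j},\qquad Y'=\sum_jx_{2j}a_{2j-1},\qquad Y''=\sum_jx_{2j-1}a_{2j-1}.$$
Since $x_{2j+1}\le x_{2j}$, contraction gives $\|\langle a,Ax\rangle\|_T\le x_1+2\|\langle a,Y\rangle\|_T$.

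Negating all even-numbered columns preserves the law of $R_U(x)$ and changes its value by $4\langle Y'',Y\rangle$. Thus $\|\langle Y'',Y\rangle\|_T\le\rho/2$. Contraction, conditional on $Y$, then gives $\|\langle Y',Y\rangle\|_T\le\rho/2$.

The vectors $Y$ and $Y'$ are independent and identically distributed. The tensor-power argument behind the Welch bound [Wel74] gives
$$\mathbb E\langle Y',Y\rangle^T=\|\mathbb EY^{\otimes T}\|_2^2\ge\langle\mathbb EY^{\otimes T},a^{\otimes T}\rangle^2=\big(\mathbb E\langle a,Y\rangle^T\big)^2.$$
So $\|\langle a,Y\rangle\|_T\le\sqrt{\rho/2}$, and the lemma follows. ∎

### Proof of Lemma 7

By Lemma 5 it suffices to bound $\|R_{\nu_\gamma}(x)\|_T$. Write the columns under $\nu_\gamma$ as $(1-\beta_i)a_i+\beta_i\xi_ia(0)$. Here the $a_i$ are block sparse JL columns, the $\xi_i$ are uniform signs, the $\beta_i$ are Bernoulli variables with mean at most $\gamma$, and all are independent.

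Put $x'_i=(1-\beta_i)x_i$ and $Z=\sum_i\beta_i\xi_ix_i$. Then
$$R_{\nu_\gamma}(x)=R_U(x')+2Z\Big\langle a(0),\sum_ix_i'a_i\Big\rangle+\sum_{i\ne j}\beta_i\beta_j\xi_i\xi_jx_ix_j .$$

Condition on $\beta$ and $\xi$. By deletion and Lemma 6, the first two terms have $T$-norms at most $\rho$ and $2\|Z\|_T(v+\sqrt{2\rho})$. The expansion of the $T$th moment of the third term is part of the expansion of $\mathbb EZ^{2T}$, in which every term is nonnegative. So the third term has $T$-norm at most $\|Z\|_{2T}^2$.

It remains to show that $\|Z\|_{2T}\le\zeta$. Let $\lambda=2T/\zeta$, so that the hypothesis reads $\gamma\lambda^2e^{\lambda v}\le1$. Using the symmetry of $Z$ and $\cosh y-1\le y^2e^{|y|}/2$,
$$1+\frac{\lambda^{2T}\,\mathbb EZ^{2T}}{(2T)!}\le\mathbb Ee^{\lambda Z}\le\exp\big(\gamma\lambda^2e^{\lambda v}/2\big)<2.$$
Hence $\|Z\|_{2T}\le2T/\lambda=\zeta$. ∎

## Appendix B: Proof of Lemma 8

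We use Lindeberg's replacement method. Choose a smooth $F:\mathbb R^m\to[0,1]$, depending only on $\|y\|_2^2$, such that:

- $F(y)=1$ if $|\|y\|_2^2-1|\le1.5\epsilon$;
- $F(y)=0$ if $|\|y\|_2^2-1|\ge1.9\epsilon$;
- its derivatives of order $j\le3$ in unit directions are $O(\epsilon^{-j})$.

For a unit vector $a$ and $|t|\le1$, put $f_{y,t}(a)=\frac{\partial^2}{\partial t^2}F(y+ta)$. This quantity is $O(\epsilon^{-2})$, is $O(\epsilon^{-3})$-Lipschitz in $(y,t)$, and vanishes if $\|y\|_2>3$.

Sample $N$ independent block sparse JL columns. Apply Hoeffding's inequality at each point of a $c\delta\epsilon^3$-net of $\{(y,t):\|y\|_2\le3,\ |t|\le1\}$. Such a net has size $(C/(\delta\epsilon^3))^{m+1}$. For some power of two $N=O(m\epsilon^{-4}\delta^{-2}\ln(1/(\epsilon\delta)))$, there is therefore a sample on which the average of $f_{y,t}$ is within $\delta$ of its expectation for all $(y,t)$.

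Fix this sample. Each feature picks a uniform member of it and a uniform sign, using $\log_2N+1$ bits.

Let $x\in S_v$ be a unit vector, and replace the block sparse JL columns by columns of this scheme one at a time. For $0\le\theta\le1$,
$$\frac{F(y+\theta a)+F(y-\theta a)}2-F(y)=\frac12\int_{-\theta}^{\theta}(\theta-|t|)f_{y,t}(a)\,dt .$$
Both column distributions are symmetric, so replacing column $i$ changes $\mathbb EF(Ax)$ by at most $\delta x_i^2/2$.

Before the replacements, admissibility and Markov's inequality give $\mathbb EF(Ax)\ge1-3^{-T}>1-\delta/2$. After them, $\mathbb EF(Ax)>1-\delta$. The event in (1) holds whenever $F(Ax)>0$, so (1) follows. ∎

## Appendix C: Proof of Lemma 9

Note that $t\le k$, since $k\ge1/\epsilon$ and $\epsilon$ is small.

**Reduction to independent columns.** Choose independent uniform indices $i_1,\dots,i_k\in[n]$ and signs $\xi_1,\dots,\xi_k$. Put $x=k^{-1/2}\sum_j\xi_je_{i_j}$. With probability at least $1-\delta$ the indices are distinct, and then $x$ is a unit vector in $S_v$. By averaging, some fixed matrix $A$ with at most $2^b$ distinct columns satisfies
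$$\mathbb P_x\big[\|Ax\|_2\notin[1-\epsilon,1+\epsilon]\big]\le2\delta .$$
For this matrix, $Ax=k^{-1/2}\sum_jX_j$, where the $X_j=\xi_jAe_{i_j}$ are independent. They share a symmetric law $\pi$ supported on at most $2^{b+1}$ vectors.

**A long column with large probability.** Call a vector *long* if its squared norm is at least $(1-\eta)(1-\epsilon)^2$. Let $E$ be the event that no $X_j$ is long. By symmetry the cross terms vanish, so
$$\mathbb E\big[\|Ax\|_2^2\,\mathbf 1_E\big]\le(1-\eta)(1-\epsilon)^2.$$
Markov's inequality and a union bound give
$$1-2\delta\le\mathbb P\big[\|Ax\|_2\ge1-\epsilon\big]\le1-\eta+k\,\pi(\text{long}).$$
Thus $\pi(\text{long})\ge\eta/(2k)$, and some long vector $a$ has
$$\pi(a)=\pi(-a)\ge\theta:=\frac{\eta}{4k\,2^b}.$$

**Three configurations.** Condition on $X_{t+1},\dots,X_k$, and put $y=k^{-1/2}\sum_{j>t}X_j$ and $y'=tk^{-1/2}a$. Consider three values of $(X_1,\dots,X_t)$: all equal to $a$, all equal to $-a$, and alternating between the two. Each has probability at least $\theta^t$. They give $Ax=y+y'$, $y-y'$ and $y$, respectively.

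By the parallelogram law and the choice of $t$,
$$\|y+y'\|_2^2+\|y-y'\|_2^2-2\|y\|_2^2=2\|y'\|_2^2>8\epsilon=2(1+\epsilon)^2-2(1-\epsilon)^2 .$$
So, whatever $y$ is, at least one of the three norms lies outside $[1-\epsilon,1+\epsilon]$. Hence $\theta^t\le2\delta$, and taking logarithms proves the lemma. ∎
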